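\documentclass[a4paper,12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NT}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\lek}{\leq_K}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Polynomial Iteration Bound for ADMM \\ on Symmetric Cones through Metric Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ADMM and interior-point methods solve linear systems of the same form, but the known convergence rates of ADMM are sublinear or depend on the conditioning of the problem. We show that the choice of metric alone can remove this dependence. For convex quadratic objectives over a symmetric cone of rank $\nu$, including semidefinite and second-order cone programs, we give an explicit metric rule for ordinary, unrelaxed ADMM. The iteration keeps its exact cone projection, may start anywhere, and is never restarted or corrected. The rule switches between two Nesterov--Todd scalings built from the current iterate and a weighted running average. When this average is initialised at a strictly primal--dual feasible point, its duality gap falls below $\varepsilon$ in $O(\nu^2\log(2\nu)\log(1/\varepsilon))$ iterations of exact arithmetic, plus terms logarithmic in the initialisation. No error bound, nondegeneracy or strict complementarity is assumed. On the nonnegative orthant one scaling suffices, and from a zero start the factor $\nu^2\log(2\nu)$ improves to $\nu$. Adding two scalar constraints replaces the interior point by a bound on the size of a KKT point. The metric, and hence the factorisation, may change at every iteration.
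\end{abstract}

\begingroup\small\renewcommand{\contentsname}{\normalsize Contents}\tableofcontents\endgroup

\section{Introduction}

We study the conic quadratic program
\begin{equation}
 \begin{aligned}
 \min_x\quad &f(x):=\tfrac12x^\top Px+q^\top x\\
 \text{subject to}\quad &Ax+s=b,\quad s\in K,
 \end{aligned}
 \tag{P}\label{eq:P}
\end{equation}
in which $P\succeq0$ and $K\subset\R^m$ is a symmetric cone of rank $\nu$. The main examples are products of nonnegative half-lines, second-order cones and positive semidefinite cones. These contribute one, two and the matrix order, respectively, to $\nu$.

The alternating direction method of multipliers (ADMM)~\cite{boyd2011} underlies several general solvers for such problems~\cite{wen2010,odonoghue2016,stellato2020,garstka2021}. Each iteration consists of a linear solve and a cone projection, both taken in a metric $R$. Its guarantees are much weaker than those of interior-point methods (IPMs). The general ergodic rate is $O(1/k)$~\cite{he2012}, and linear rates involve constants that depend on the data~\cite{giselsson2017}. For semidefinite programs, local linear convergence is known under strict complementarity~\cite{kang2025}, yet some instances of modest size fail to reach high accuracy in a million iterations~\cite{kang2026}. An IPM, in contrast, gains each digit in a number of iterations bounded in terms of $\nu$ alone~\cite{nesterov1997}.

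Pereira and Goulart~\cite{pereira2026} recently explained why the linear systems of the two methods look alike. They showed that a splitting step becomes a Newton step after three changes: the projection is replaced by a barrier proximal map, $R$ is matched to the barrier curvature, and one part of the correction is doubled. They also observed that the penalty heuristics of existing ADMM solvers imitate the second change, and they left convergence under changing metrics open. This raises the question we address. Can the choice of $R$ \emph{by itself} give ADMM a guarantee of interior-point type?

There are two obstacles. Projected iterates are exactly complementary, so they do not form an interior pair at which to match curvature. Moreover, an IPM chooses the right-hand side of its linear system so as to stay centred, whereas in ADMM the right-hand side is dictated by the previous iterate.

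Our main result, Theorem~\ref{thm:main}, answers the question positively. We maintain a weighted average $(\bar x,\bar s,\bar y)$ of the outputs of ADMM's linear solves, initialised at a strictly primal--dual feasible point. Let $\NT(\cdot,\cdot)$ denote the Nesterov--Todd metric of an interior pair, and let $(s,y)$ be the current ADMM slack and multiplier. A scalar test selects one of
\begin{equation}
 R=\NT(\bar s,\bar y),\qquad R=\NT(\bar s+s,\bar y+y).
 \label{eq:two-metrics}
\end{equation}
From any ADMM starting point, the duality gap of the average then converges linearly, with $O(\nu^2\log(2\nu))$ iterations per digit. The rule sees only the iterates and makes no use of $A$, $P$, $q$ or $b$. Both metrics preserve the cone, so projection still takes one spectral decomposition.

The proof rests on two observations. With the first metric, the uncontrolled right-hand side gives a descent direction for an interior-point potential, unless the iterate has strayed from the average. With the second metric, a single ADMM step brings the iterate back: it replaces a natural measure $G$ of the discrepancy by at most $\sqrt{1+G}$, whatever the problem data. On the orthant we can dispense with the second metric and obtain $O(m)$ iterations per digit (Theorem~\ref{thm:orthant}).

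These results concern what ADMM is capable of. They do not improve the $O(\sqrt\nu)$ iterations per digit of the best IPMs. They apply to the average rather than the last iterate, allow a new factorisation at every step, and assume exact arithmetic.

To our knowledge, no iteration bound polynomial in $\nu$ and $\log(1/\varepsilon)$, and free of condition numbers, has been published for ADMM under any metric rule. Convergence theory for variable penalties typically treats their changes as a summable perturbation~\cite{he2000,lin2026}. More aggressive adaptation, per constraint or by online learning, is studied in~\cite{adil2021,verheijen2025,zhang2026,perconstraint2026}. ABIP~\cite{lin2021} applies ADMM to barrier subproblems, with a bound polynomial in $1/\varepsilon$. Closest in spirit are the projection and rescaling algorithms of Chubanov~\cite{chubanov2015} and Pe\~na and Soheili~\cite{pena2017}, which obtain logarithmic dependence on conditioning by changing the metric of a first-order procedure. They address homogeneous feasibility problems and restart that procedure after rescaling. From interior-point theory we borrow the Nesterov--Todd scaling~\cite{nesterov1997} and the Tanabe--Todd--Ye potential~\cite{tanabe1988,todd1990}. From~\cite{pereira2026} we take the Moreau slack viewpoint and the idea of rematching the metric while holding the physical iterate fixed.

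Section~\ref{sec:step} analyses one ADMM step in each of the metrics~\eqref{eq:two-metrics}. Section~\ref{sec:rule} states the rule and proves its rate. Section~\ref{sec:consequences} treats the orthant, problems with no known interior point, and the need for unbounded metric changes.

\subsection{Notation}

We write $\ip uv=u^\top v$, $\|u\|^2=\ip uu$ and $\|u\|_R^2=\ip u{Ru}$. The symbol $\preceq$ is the semidefinite order on linear operators, while $u\lek v$ means $v-u\in K$. Logarithms are natural.

We use the following standard facts~\cite{faraut1994}. The cone $K$ is the self-dual cone of squares of a Euclidean Jordan algebra, with identity $e$; we take coordinates orthonormal for its trace inner product. Each $z\in\R^m$ has $\nu$ real eigenvalues. Their sum is $\tr z=\ip ez$, their product is $\det z$, and the sum of their squares is $\|z\|^2$. Powers of $z$ are defined spectrally, as are $z_+,z_-\in K$ and $|z|=z_++z_-$. We have $z=z_+-z_-$ and $\ip{z_+}{z_-}=0$, and $z_+$ is the Euclidean projection of $z$ onto $K$. Inversion reverses $\lek$ on $\inte K$.

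For $w\in\inte K$, the quadratic representation $Q_w$ is symmetric positive definite and maps $K$ onto itself. It satisfies $Q_w^t=Q_{w^t}$, $Q_we=w^2$ and, for $z\in\inte K$,
\begin{equation}
 (Q_wz)^{-1}=Q_w^{-1}z^{-1},\qquad \det(Q_wz)=(\det w)^2\det z.
 \label{eq:quad}
\end{equation}
For $a\in\inte K$ and $p\in K$,
\begin{equation}
 p\lek\ip{a^{-1}}p\,a,\qquad
 \det(a+p)\geq\bigl(1+\ip{a^{-1}}p\bigr)\det a.
 \label{eq:facts}
\end{equation}
Both inequalities are clear for $a=e$, and applying $Q_a^{-1/2}$ reduces to that case.

For $a,c\in\inte K$ there is a unique $w\in\inte K$ with $Q_w^{-1}a=c$~\cite{nesterov1997}. We call $\NT(a,c)=Q_w^{-1}$ their Nesterov--Todd metric. On the orthant, $\NT(a,c)=\diag(c_i/a_i)$. For symmetric matrices, $Q_WZ=WZW$, and $\NT(S,Y)$ corresponds to $W=S^{1/2}(S^{1/2}YS^{1/2})^{-1/2}S^{1/2}$.

\section{One iteration in two metrics}
\label{sec:step}

Define the residuals and the affine set on which they vanish by
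\begin{equation}
 r_p=Ax+s-b,\qquad r_d=Px+q+A^\top y,\qquad
 \F=\{(x,s,y):r_p=0,\ r_d=0\}.
\end{equation}
Any two points of $\F$ satisfy the monotonicity relation
\begin{equation}
 \ip{s_1-s_2}{y_1-y_2}=(x_1-x_2)^\top P(x_1-x_2)\geq0.
 \label{eq:monotone}
\end{equation}
A point of $\F$ is \emph{strictly feasible} if $s,y\in\inte K$. By weak duality, $f(x)$ then exceeds the optimal value by at most the gap $\ip sy$. In this section and the next we assume that such a point exists.

\subsection{ADMM in scaled coordinates}

An unrelaxed ADMM step in the metric $R\succ0$ is
\begin{equation}
 \begin{aligned}
 x^+&\in\underset{\xi}{\arg\min}\bigl\{f(\xi)+\tfrac12\|A\xi+s-b+R^{-1}y\|_R^2\bigr\},\\
 s^+&=\Pi_K^R(b-Ax^+-R^{-1}y),\\
 y^+&=y+R(Ax^++s^+-b),
 \end{aligned}
 \label{eq:admm}
\end{equation}
with $\Pi_K^R$ the projection in the norm $\|\cdot\|_R$. There is no proximal term in $x$. A minimiser exists because $\F\ne\emptyset$ places $q$ in the range of $P+A^\top RA$, and any minimiser may be used. Equality constraints imposed in the first line are covered by parameterising their solution set. When $R$ changes between steps, $s$ and $y$ are left as they are.

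The linear solve produces
\begin{equation}
 \tilde s=b-Ax^+,\qquad \tilde y=y+R(s-\tilde s),
 \label{eq:tilde}
\end{equation}
and its optimality condition says exactly that $(x^+,\tilde s,\tilde y)\in\F$.

All our metrics have the form $R=Q_w^{-1}$. Then $R^{1/2}K=K$, so $\Pi_K^R(z)=R^{-1/2}(R^{1/2}z)_+$. Setting $u=R^{1/2}(\tilde s-R^{-1}y)$, the last two lines of~\eqref{eq:admm} become
\begin{equation}
 R^{1/2}s^+=u_+,\qquad R^{-1/2}y^+=u_-.
 \label{eq:new-state}
\end{equation}
Hence after one step the iterate is \emph{complementary}: $s,y\in K$ and $\ip sy=0$. We assume this from now on. For an arbitrary starting point it costs one preliminary step, say with $R=I$.

The vector $v=R^{1/2}s-R^{-1/2}y$ is a scaled version of the Moreau slack of~\cite{pereira2026}. Complementarity gives $R^{1/2}s=v_+$ and $R^{-1/2}y=v_-$, and~\eqref{eq:tilde} reads
\begin{equation}
 \boxed{R^{1/2}\tilde s=v_-+u,\qquad R^{-1/2}\tilde y=v_+-u.}
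 \label{eq:scaled}
\end{equation}
The problem data enter only through $u$, and~\eqref{eq:monotone} is all we shall know about it.

\subsection{Matching the metric to an interior point}

A \emph{state} consists of a complementary iterate $(s,y)$ and a strictly feasible point $(\bar x,\bar s,\bar y)$, called the average. The gap and the centrality defect of the average are
\begin{equation}
 g=\ip{\bar s}{\bar y},\qquad
 \Omega=\nu\log(g/\nu)-\log\det\bar s-\log\det\bar y.
\end{equation}
Its \emph{matched metric} is $\bar R=\NT(\bar s,\bar y)$. On the central path, where $\bar y=\mu\bar s^{-1}$, this is $\mu$ times the Hessian of $-\log\det$ at $\bar s$, the matching used in~\cite{pereira2026}. We measure the iterate against the average by
\begin{equation}
 \begin{aligned}
 G&=\frac{\ip s{\bar y}+\ip{\bar s}y}{g},&\qquad
 E&=\frac{\|s\|_{\bar R}^2+\|y\|_{\bar R^{-1}}^2}{g},\\
 \ell&=\ip{\bar s^{-1}}s+\ip{\bar y^{-1}}y,&\qquad L&=\ell+20\nu.
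 \end{aligned}
 \label{eq:measures}
\end{equation}
We call $G$ the \emph{cross gap} and $E$ the \emph{energy}. A superscript $+$ on these quantities refers to the new iterate $(s^+,y^+)$ and the \emph{old} average.

In the coordinates of $R=\bar R$, put $\lambda=R^{1/2}\bar s=R^{-1/2}\bar y$. By~\eqref{eq:quad}, $\det\bar s\det\bar y=(\det\lambda)^2$ and
\begin{equation}
 g=\|\lambda\|^2,\qquad gG=\ip\lambda{|v|},\qquad gE=\|v\|^2,\qquad
 \ell=\ip{\lambda^{-1}}{|v|}.
 \label{eq:measures-scaled}
\end{equation}

\begin{proposition}[The matched step]
\label{prop:matched}
Every state satisfies $\Omega\geq0$ and
\begin{equation}
 G^2\leq E\leq\ell G\leq\ell^2,\qquad L\leq20\nu(E+2)\exp(\Omega/2).
 \label{eq:compare}
\end{equation}
A step~\eqref{eq:admm} with $R=\bar R$ satisfies
\begin{gather}
 \ip{\tilde s}{\bar y}+\ip{\bar s}{\tilde y}=gG,\qquad
 -g\leq\ip{\tilde s}{\tilde y}\leq\ell^+gG,
 \label{eq:cross}\\
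 E^++\|u-v\|^2/g\leq E+2-2G.
 \label{eq:energy}
\end{gather}
\end{proposition}

\emph{Proof.} Cauchy--Schwarz gives $G^2\leq E$. By~\eqref{eq:facts}, $|v|\lek\ell\lambda$. Pairing this with $|v|$ and with $\lambda$ gives $E\leq\ell G$ and $G\leq\ell$.

The arithmetic--geometric mean inequality for the squared eigenvalues of $\lambda$ gives $\Omega\geq0$. Applied to all but the smallest eigenvalue $\lambda_{\min}$, it gives
\[
 \exp(-\Omega)=\frac{(\det\lambda)^2}{(g/\nu)^\nu}
 \leq\frac{\nu\lambda_{\min}^2}{g}\Bigl(\frac{\nu}{\nu-1}\Bigr)^{\nu-1}
 \leq\frac{3\nu\lambda_{\min}^2}{g},
\]
where the power is read as one if $\nu=1$. Thus $\ell\leq\sqrt{\nu gE}/\lambda_{\min}\leq\nu\sqrt{3E}\exp(\Omega/2)$, which implies the bound on $L$.

The two vectors in~\eqref{eq:scaled} sum to $|v|$, which proves the identity in~\eqref{eq:cross}. Their inner product is
\[
 \ip{\tilde s}{\tilde y}=\ip u{v-u}=\tfrac12\bigl(\|v\|^2-\|u\|^2-\|u-v\|^2\bigr).
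\]
Monotonicity between $(\tilde s,\tilde y)$ and $(\bar s,\bar y)$ gives $\ip{\tilde s}{\tilde y}\geq gG-g$. This proves~\eqref{eq:energy} and the lower bound in~\eqref{eq:cross}. For the upper bound, $\ip u{v-u}\leq\ip{|u|}{|v|}$ and $|u|\lek\ell^+\lambda$. \hfill$\square$

\paragraph{Comparison with a Newton step.}
A Nesterov--Todd step from the average towards the central point at $\mu$ finds the point of $\F$ whose scaled slack and multiplier sum to $\lambda+\mu\lambda^{-1}$. A matched ADMM step solves the same system with $|v|$ as the sum. We cannot choose this vector, but we know that it lies in $K$. Adding a small multiple of $(\tilde s,\tilde y)$ to $(\bar s,\bar y)$ raises the logarithm of the gap at rate $G$ and the sum of the log-determinants at rate $\ell$. The step is therefore useful provided $G$ is not too large.

\subsection{Recalling the iterate}

When $G$ is large, \eqref{eq:energy} shows that matched steps dissipate energy. The decrease is only additive, however, and the energy can be exponentially large. A different metric acts much faster.

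\begin{proposition}[The recall step]
\label{prop:recall}
In any state, a step~\eqref{eq:admm} with $R=\NT(\bar s+s,\bar y+y)$ satisfies
\begin{equation}
 \boxed{G^+\leq\sqrt{1+G}.}
\end{equation}
\end{proposition}

\emph{Proof.} Define $u,v$ using this $R$, and let $a=R^{1/2}\bar s$ and $c=R^{-1/2}\bar y$. Both $a$ and $c$ lie in $K$, and $\ip ac=g$. The choice of $R$ gives $a+v_+=c+v_-$. Call this vector $p$, and set $h=a-v_-=c-v_+$. By~\eqref{eq:scaled} and monotonicity,
\[
 0\leq\ip{\tilde s-\bar s}{\tilde y-\bar y}=\ip{u-h}{-u-h}=\|h\|^2-\|u\|^2.
\]
Using both expressions for each of $h$ and $p$,
\[
 \|h\|^2=g-\ip a{v_+}-\ip{v_-}c\leq g,\qquad
 \|p\|^2=\ip{\bar s+s}{\bar y+y}=g(1+G).
\]
Since $a\lek p$ and $c\lek p$, equation~\eqref{eq:new-state} now yields
\[
 gG^+=\ip{u_+}c+\ip a{u_-}\leq\ip{|u|}p\leq\|h\|\,\|p\|\leq g\sqrt{1+G}.
\]
Dividing by $g$ completes the proof. \hfill$\square$

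The fixed point of $G\mapsto\sqrt{1+G}$ is the golden ratio. What matters is that it lies below two: by~\eqref{eq:cross}, moving the average towards the output of a matched step reduces the gap to first order exactly when $G<2$.

\section{A metric rule and a global rate}
\label{sec:rule}

\subsection{Switching between the metrics}

At each iteration, evaluate the test
\begin{equation}
 12\nu G\leq L,
 \label{eq:test}
\end{equation}
and proceed as follows.
\begin{itemize}
\item \emph{Matched step.} If~\eqref{eq:test} holds, apply~\eqref{eq:admm} with $R=\NT(\bar s,\bar y)$. Then replace the average by
\begin{equation}
 \begin{gathered}
 (\bar x',\bar s',\bar y')=\frac{(\bar x,\bar s,\bar y)+\tau(x^+,\tilde s,\tilde y)}{1+\tau},\\
 \tau=\frac1{100}\Bigl(L^++\frac{(L^+)^2}{L}+12\nu G\Bigr)^{-1}.
 \end{gathered}
 \label{eq:average}
\end{equation}
\item \emph{Recall step.} Otherwise, apply~\eqref{eq:admm} with $R=\NT(\bar s+s,\bar y+y)$ and keep the average.
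\end{itemize}
The average influences the ADMM sequence only through $R$. A prime will denote a quantity evaluated at the state after the whole iteration, and a subscript $k$ its value after $k$ iterations.

\begin{theorem}[Global linear convergence]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K$ be a symmetric cone of rank $\nu$. Run the rule above from any complementary iterate and any strictly feasible average. Then the average remains strictly feasible, and for $0<\varepsilon\leq g_0/2$ its gap satisfies $g_k\leq\varepsilon$ for all
\begin{equation}
 k\geq C\left[\nu\log(2\nu)\Bigl(\nu\log\frac{g_0}{\varepsilon}+\Omega_0\Bigr)+\log(1+G_0)\right].
 \label{eq:main}
\end{equation}
\end{theorem}

The rule does not depend on $\varepsilon$. A central initial average has $\Omega_0=0$, and the usual start $s=y=0$ has $G_0=0$. We have chosen the numerical constants for ease of verification, and the resulting $C$ is large.

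The proof uses one potential for the average and another for the position of the iterate relative to it.

\subsection{Progress of the average}

Up to an additive constant, the Tanabe--Todd--Ye potential with weight $11\nu$ is
\begin{equation}
 \Phi=10\nu\log g+\Omega.
\end{equation}
For a matched step, define
\begin{equation}
 t=\frac{L^+}{L},\qquad
 \chi=\tau L=\frac{1}{100\,(t+t^2+12\nu G/L)},\qquad
 \kappa=1.1\,(1+\chi).
 \label{eq:chi}
\end{equation}

\begin{proposition}[Effect of averaging]
\label{prop:average}
Suppose~\eqref{eq:test} holds. After the matched step and the update~\eqref{eq:average}, the average is strictly feasible and
\begin{gather}
 \Phi'\leq\Phi-\tfrac1{25}\log(1+\chi),
 \label{eq:progress}\\
 G'\leq\kappa G^+,\qquad E'\leq\kappa E^+,\qquad L'\geq L^+/\kappa.
 \label{eq:stability}
\end{gather}
\end{proposition}

\emph{Proof.} Let $\delta=\tau L^+$. The definition of $\tau$, the bound $L^+\geq20$ and~\eqref{eq:test} give
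\begin{equation}
 \delta\leq\tfrac1{100},\qquad \delta^2\leq\tfrac1{100}\chi,\qquad
 \tau\leq\tfrac1{2000},\qquad 12\nu\tau G\leq\min\{\chi,\tfrac1{100}\}.
 \label{eq:small}
\end{equation}
In the coordinates of $\bar R$, the new average has slack $a/(1+\tau)$ and multiplier $c/(1+\tau)$, where
\begin{equation}
 a=\lambda+\tau u+\tau v_-,\qquad c=\lambda-\tau u+\tau v_+.
 \label{eq:ac}
\end{equation}
Since $\tau|u|\lek\delta\lambda$ and $\tau|v|\lek\chi\lambda$, we obtain
\begin{equation}
 \alpha\bar s\lek\bar s'\lek\beta\bar s,\qquad
 \alpha\bar y\lek\bar y'\lek\beta\bar y,
 \label{eq:order}
\end{equation}
with $\alpha=0.98$ and $\beta=1.01\,(1+\chi)$. As $\F$ is affine, the new average is strictly feasible.

We next bound the determinants. Let $T=Q_\lambda^{-1/2}$, so that $T\lambda=e$ and $\tr Tz=\ip{\lambda^{-1}}z$. The vector $U=\tau Tu$ satisfies $\|U\|\leq\tau\tr Tu_++\tau\tr Tu_-\leq\delta$. Hence $\det(e+U)\det(e-U)\geq1-\delta^2$, and the eigenvalues of $e\pm U$ lie in $[1-\delta,1+\delta]$. The second inequality in~\eqref{eq:facts} gives
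\[
 \det(e\pm U+\tau Tv_\mp)\geq\det(e\pm U)\Bigl(1+\frac{\tau\ip{\lambda^{-1}}{v_\mp}}{1+\delta}\Bigr).
\]
Multiplying these two bounds,
\[
 \frac{\det\bar s'\det\bar y'}{\det\bar s\det\bar y}
 \geq\frac{1-\delta^2}{(1+\tau)^{2\nu}}\Bigl(1+\frac{\tau\ell}{1+\delta}\Bigr).
\]
For the gap, \eqref{eq:cross} gives
\begin{equation}
 \frac{1-\tau^2}{(1+\tau)^2}\leq\frac{g'}g\leq\frac{1+(1+\delta)\tau G}{(1+\tau)^2}.
 \label{eq:gap-change}
\end{equation}
Using $(1+\tau)^{20\nu}\geq1+20\nu\tau$, then $\chi=\tau\ell+20\nu\tau$ and~\eqref{eq:small},
\begin{align*}
 \Phi-\Phi'
 &\geq\log\Bigl[(1-\delta^2)(1+\tau)^{20\nu}\Bigl(1+\frac{\tau\ell}{1+\delta}\Bigr)\Bigr]-11\nu(1+\delta)\tau G\\
 &\geq\log\bigl[1-\delta^2+(1-\delta)\chi\bigr]-11\nu(1+\delta)\tau G\\
 &\geq\log(1+0.98\chi)-1.01\cdot\tfrac{11}{12}\min\{\chi,\tfrac1{100}\}.
\end{align*}
Now $\log(1+0.98\chi)\geq0.98\log(1+\chi)$ by concavity, and $\min\{\chi,\frac1{100}\}\leq1.01\log(1+\chi)$. Since $0.98-1.01^2\cdot\frac{11}{12}>\frac1{25}$, this proves~\eqref{eq:progress}.

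It remains to prove~\eqref{eq:stability}. From~\eqref{eq:order}, $g'\geq\alpha^2g$, $G'\leq\beta\alpha^{-2}G^+$ and $L'\geq L^+/\beta$. The operator $S=\bar R^{-1}\bar R'$ maps $K$ into itself, and
\[
 S\bar s\lek\alpha^{-1}S\bar s'=\alpha^{-1}\bar R^{-1}\bar y'\lek(\beta/\alpha)\bar s.
\]
Every vector lies between two multiples of $\bar s$ in the cone order, and order intervals are bounded. The powers of $(\alpha/\beta)S$ are therefore bounded, so the spectral radius of $S$ is at most $\beta/\alpha$. Equivalently, $\bar R'\preceq(\beta/\alpha)\bar R$. Exchanging slacks and multipliers gives the same bound for the inverses. Thus $E'\leq\beta\alpha^{-3}E^+$, and $\beta\alpha^{-3}\leq\kappa$ finishes the proof. \hfill$\square$

\subsection{Accounting for the remaining steps}

Recall steps leave $\Phi$ unchanged, and matched steps barely reduce it when $L$ grows sharply. We charge both kinds of step to a second potential. Define
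\begin{equation}
 B=\log\frac{E+2}{L},\qquad
 H=\begin{cases}B,&\text{if \eqref{eq:test} holds},\\ \log(2G),&\text{otherwise}.\end{cases}
\end{equation}
By~\eqref{eq:compare} and $L\geq20$, every state has $B\leq\log(G+\frac1{10})$. If the test fails, then $G>5/3$ and $(E+2)/L\geq G^2/(12\nu G)$. Consequently every state satisfies
\begin{equation}
 \begin{gathered}
 B\leq H\leq B+\log(24\nu),\\
 -\log(20\nu)-\Omega/2\leq H\leq\log(1+2G),
 \end{gathered}
 \label{eq:H-bounds}
\end{equation}
where the lower bound in the second line comes from~\eqref{eq:compare}.

\begin{proposition}[Change in the second potential]
\label{prop:second}
A recall step, or a matched step with $t>5\sqrt\nu$, satisfies $H'\leq H-\frac1{50}$. A matched step with $t\leq5\sqrt\nu$ satisfies
\begin{equation}
 H'\leq H+2\log(250\nu)+3\log(1+\chi),\qquad
 \log(1+\chi)\geq\frac1{3101\,\nu}.
 \label{eq:productive}
\end{equation}
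\end{proposition}

\emph{Proof.} In a recall step $G>5/3$, so Proposition~\ref{prop:recall} gives $G'\leq\sqrt{24/25}\,G$. If the new state fails the test, then $H'-H\leq\frac12\log\frac{24}{25}<-\frac1{50}$. If it passes, then $H'\leq\log(G+\frac1{10})\leq\log(1.06\,G)$, and the decrease is larger.

Now consider a matched step, so that $H=B$. Let $J=B^+-B$. From~\eqref{eq:energy} we have $E^++2\leq2(E+2)$. Together with~\eqref{eq:stability}, this gives
\begin{equation}
 \exp J\leq2/t,\qquad B'\leq B+J+2\log\kappa.
 \label{eq:J}
\end{equation}

Suppose $t>5\sqrt\nu$. Then $\chi\leq1/3000$ and $\kappa^2\leq5/4$. By~\eqref{eq:compare}, \eqref{eq:energy}, the test and $L\geq20\nu$,
\[
 (G^+)^2\leq E^+\leq\ell G+2\leq\frac{L^2}{12\nu}+2\leq\frac{L^2}{9\nu}.
\]
Therefore
\[
 12\nu G'\leq4\kappa\sqrt\nu\,L\leq5\sqrt\nu\,L/\kappa\leq L^+/\kappa\leq L'.
\]
The new state passes the test, so $H'=B'\leq H+\log(2\kappa^2/t)\leq H-\log2$.

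Suppose instead that $t\leq5\sqrt\nu$. By~\eqref{eq:chi} and the test, $1/\chi\leq3100\,\nu$. The second claim in~\eqref{eq:productive} follows from $\log(1+\chi)\geq\chi/(1+\chi)$. For the first, we show that
\begin{equation}
 \exp J\leq2100\,\nu\,(1+\chi).
 \label{eq:refund}
\end{equation}
If $t\geq1$, this is immediate from~\eqref{eq:J}. Let $t<1$. By~\eqref{eq:compare}, $E^++2\leq(L^+)^2$, so $\exp J\leq tL^2/(E+2)$. Multiplying by $\exp J\leq2/t$ and using $G^2\leq E$ gives $G/L\leq\sqrt2\exp(-J)$. Also $t+t^2\leq4\exp(-J)$. Substitution into~\eqref{eq:chi} yields
\[
 1/\chi\leq100\,(4+12\sqrt2\,\nu)\exp(-J)\leq2100\,\nu\exp(-J),
\]
which proves~\eqref{eq:refund}. Finally, \eqref{eq:H-bounds}, \eqref{eq:J} and~\eqref{eq:refund} give
\[
 H'-H\leq\log(24\nu)+\log(2100\,\nu)+2\log1.1+3\log(1+\chi),
\]
and $24\cdot2100\cdot1.1^2<250^2$. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:main}.} Strict feasibility is preserved by Proposition~\ref{prop:average}. Set
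\[
 \Psi=\Phi+\eta H,\qquad \eta=\frac1{4\cdot10^5\,\nu\log(250\nu)}.
\]
We claim that each iteration reduces $\Psi$ by at least $\eta/50$. Since $\Phi$ never increases, this holds for recall steps and for matched steps with $t>5\sqrt\nu$. For the other matched steps, \eqref{eq:productive} gives
\[
 H'-H\leq8000\,\nu\log(250\nu)\log(1+\chi)=\frac{\log(1+\chi)}{50\,\eta}.
\]
By~\eqref{eq:progress}, $\Psi$ then falls by at least $\frac1{50}\log(1+\chi)\geq\eta/50$, as claimed.

By~\eqref{eq:H-bounds} and $\Omega\geq0$, every state has $\Psi\geq10\nu\log g-1$. Initially, $\Psi_0\leq10\nu\log g_0+\Omega_0+\eta\log(1+2G_0)$. Hence, for every $k$,
\begin{equation}
 10\nu\log\frac{g_k}{g_0}\leq\Omega_0+1+\eta\log(1+2G_0)-\frac{\eta k}{50},
\end{equation}
which implies~\eqref{eq:main}. \hfill$\square$

\section{Consequences for metric design}
\label{sec:consequences}

We now ask which ingredients of Theorem~\ref{thm:main} can be removed: the second metric, the initial interior point, or the freedom of the metrics to degenerate.

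\subsection{Is one metric enough for quadratic programs?}

For $K=\R_+^m$, the matched metric assigns the penalty
\begin{equation}
 \rho_i=\bar y_i/\bar s_i
 \label{eq:penalties}
\end{equation}
to constraint $i$. Consider the simpler rule that \emph{always} uses these penalties. It updates the average by~\eqref{eq:average} when~\eqref{eq:test} holds before the step. Otherwise it keeps the average, and with it the factorisation.

\begin{theorem}[Diagonal penalties]
\label{thm:orthant}
Let $K=\R_+^m$, and run this rule from any complementary iterate and any strictly feasible average. The average remains strictly feasible and, for an absolute constant $\eta>0$,
\begin{equation}
 g_k\leq g_0\exp\Bigl(\frac{\Omega_0+\eta\,(E_0+1-k)}{10m}\Bigr).
 \label{eq:orthant-rate}
\end{equation}
In particular, from $s=y=0$ it reaches a gap $\varepsilon\leq g_0/2$ in $O(m\log(g_0/\varepsilon)+\Omega_0)$ iterations.
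\end{theorem}

\emph{Proof.} Here $\nu=m$. We first show that an iteration which updates the average satisfies
\begin{equation}
 E'\leq E+3-2G.
 \label{eq:orthant-energy}
\end{equation}
Let $d=u-v$ and $p_i=\tau|u_i|/\lambda_i\leq\frac1{100}$, and take $a,c$ from~\eqref{eq:ac}. If $u_i\geq0$, coordinate $i$ contributes $u_i^2c_i/a_i$ to $g'E'$. In this case $a_i\geq\lambda_i(1+p_i)$ and $c_i\leq\lambda_i+\tau|d_i|$, so the contribution is at most
\[
 \frac{u_i^2+p_i|u_i||d_i|}{1+p_i}
 \leq\frac{(1+p_i/2)u_i^2+p_id_i^2/2}{1+p_i}
 \leq\Bigl(1-\frac{p_i}3\Bigr)u_i^2+\frac{d_i^2}2.
\]
The case $u_i<0$ is the same with $a$ and $c$ exchanged. H\"older's inequality gives $\sum_i|u_i|^3/\lambda_i\geq\|u\|^3/\|\lambda\|=g(E^+)^{3/2}$, and~\eqref{eq:gap-change} gives $g/g'\leq1+3\tau$. Therefore
\[
 E'\leq E^++\frac{\|d\|^2}g+\tau\Bigl(3E^+-\tfrac13(E^+)^{3/2}\Bigr).
\]
The last term is at most $36\tau<1$, so~\eqref{eq:energy} proves~\eqref{eq:orthant-energy}.

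Now replace $H$ by $V=E-\log L$. If the test fails, then $L/L'\leq0.6\,G$ and $G>5/3$. By~\eqref{eq:energy},
\[
 V'-V\leq2-2G+\log(0.6\,G)\leq1-1.4\,G\leq-1.
\]
If the test holds, \eqref{eq:stability} and~\eqref{eq:orthant-energy} give $V'-V\leq3-2G+\log(\kappa/t)$. For $t\geq100$ we have $\kappa\leq1.2$, and again $V'-V\leq-1$.

For $t<100$, equation~\eqref{eq:chi} gives $\log(1+\chi)\geq1/(1.1\cdot10^6)$. We also have $1/t\leq200(1+G)(1+\chi)$. This is trivial for $t\geq1$; for $t<1$ it follows from~\eqref{eq:chi}, since $12\nu G/L=12\nu Gt/L^+\leq0.6\,Gt$. Thus
\[
 V'-V\leq9+2\log(1+\chi)\leq10^7\log(1+\chi).
\]
With $\eta=1/(5\cdot10^8)$, these bounds and~\eqref{eq:progress} show that $\Phi+\eta V$ falls by at least $\eta$ in every iteration. By~\eqref{eq:compare}, $V\geq-1-\log(20\nu)-\Omega/2$, while $V_0\leq E_0-\log(20\nu)$. Summing over the iterations proves~\eqref{eq:orthant-rate}. \hfill$\square$

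\paragraph{Why matrices are different.}
The proof uses the fact that adding a slack $v_+$ and a multiplier $v_-$ to the average shrinks their norm in the matched metric. For symmetric matrices this is false. The scaling point of $(\lambda+\tau v_+,\lambda+\tau v_-)$ is $I+\tau Z+O(\tau^2)$, where $Z\lambda+\lambda Z=v$. The squared norm therefore changes at the rate $-2\ip Z{v_+^2-v_-^2}$. Take $\lambda=\diag(1,\Lambda)$, and let $v$ have eigenvalues $1$ and $-2$, with unit eigenvectors whose squared first entries are $3/4$ and $1/4$. As $\Lambda\to\infty$, the rate tends to $-v_{11}(v_+^2-v_-^2)_{11}=1/16>0$. Rematching can thus feed energy into the iteration. The recall step is what allows Theorem~\ref{thm:main} to tolerate this.

\subsection{What if no interior point is known?}

The classical big-$M$ construction~\cite{vandenberghe1996} supplies an initial average, even when~\eqref{eq:P} has no strictly feasible point. Let $r=q+A^\top e$. Suppose~\eqref{eq:P} has a KKT point $(x_*,s_*,y_*)$, and that we know a number
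\begin{equation}
 D\geq\max\bigl\{\nu,\ \|b\|,\ \|r\|,\ \ip e{y_*},\ |r^\top x_*|\bigr\}.
 \label{eq:D}
\end{equation}
Consider the following problem over the cone $K\times\R_+^2$:
\begin{equation}
 \begin{aligned}
 \min_{x,\theta}\quad&f(x)+3D\theta\\
 \text{subject to}\quad&b-Ax+\theta e\in K,\quad\theta\geq0,\quad2D+r^\top x\geq0.
 \end{aligned}
 \label{eq:augmented}
\end{equation}

\begin{corollary}[Problems with a KKT point]
Assume~\eqref{eq:D} and let $0<\varepsilon<1$. Apply the rule of Theorem~\ref{thm:main} to~\eqref{eq:augmented}, with zero initial iterate and the initial average given below. After $O(\nu^2\log(2\nu)\log(2D/\varepsilon))$ iterations, the components $(\bar x,\bar s,\bar y)$ of the average satisfy, for the original problem,
\[
 \bar s,\bar y\in K,\qquad\|r_p\|\leq\varepsilon,\qquad\|r_d\|\leq\varepsilon,\qquad\ip{\bar s}{\bar y}\leq\varepsilon.
\]
For $K=\R_+^m$, the rule of Theorem~\ref{thm:orthant} needs $O(m\log(2D/\varepsilon))$ iterations.
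\end{corollary}

\emph{Proof.} With multipliers $(y,\gamma,\zeta)$, the dual equations of~\eqref{eq:augmented} are
\[
 Px+q+A^\top y=\zeta r,\qquad\ip ey+\gamma=3D.
\]
Take as initial average $x=0$, $\theta=2D$, slacks $(b+2De,2D,2D)$ and multipliers $(e,3D-\nu,1)$. The eigenvalues of $b+2De$ lie in $[D,3D]$, so this point is strictly feasible. Its $\nu+2$ complementarity products lie in $[D,6D^2]$. Hence $g_0\leq6(\nu+2)D^2$ and $\Omega_0\leq(\nu+2)\log(6D)$, while $G_0=E_0=0$. The two theorems give $g\leq\varepsilon$ within the stated numbers of iterations.

The point $(x_*,0)$ with multipliers $(y_*,3D-\ip e{y_*},0)$ is a KKT point of~\eqref{eq:augmented}. Its second multiplier is at least $2D$ and its third slack is at least $D$. Applying~\eqref{eq:monotone} to this point and the average gives $2D\bar\theta+D\bar\zeta\leq g$. The claim follows because $r_p=\bar\theta e$, $r_d=\bar\zeta r$, $\|e\|=\sqrt\nu$ and $\ip{\bar s}{\bar y}\leq g$. \hfill$\square$

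\subsection{Must the metrics be allowed to degenerate?}

Convergence proofs for adaptive ADMM commonly keep $R$ between fixed positive bounds. No rule of that kind, with bounds independent of the data, can have a guarantee like Theorem~\ref{thm:main}. For $0<\varepsilon<1$, consider
\begin{equation}
 \min_x\ \varepsilon x\quad\text{subject to}\quad-1\leq x\leq1,
\end{equation}
with $A=(1,-1)^\top$ and $b=(1,1)^\top$, starting from $x=0$, $s=b$, $y=0$. As long as the iterates are feasible, the multiplier stays zero and $x^+=x-\varepsilon/(A^\top RA)$. If every metric satisfies $R\succeq\sigma I$, then $x_k>-1/2$ for all $k<\sigma/\varepsilon$. Each of these iterates, and every convex combination of them, has objective error above $\varepsilon/2$.

On the other hand, $\bar x=0$, $\bar s=b$, $\bar y=(1,1+\varepsilon)^\top$ is strictly feasible, with $g_0$, $\Omega_0$ and $G_0$ bounded independently of $\varepsilon$. Theorem~\ref{thm:main} reaches the same accuracy in $O(\log(2/\varepsilon))$ iterations.

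\section{Conclusion}

On symmetric cones, ADMM does not need a smoothed projection or a modified correction to converge at a rate independent of the problem data. It is enough to match the metric to a running average started in the interior, and to include the current iterate in the matching whenever it has strayed. For quadratic programs, the rule reduces to setting each penalty to the ratio of an averaged multiplier to an averaged slack.

We do not know whether metric selection can attain $O(\sqrt\nu)$ iterations per digit from an arbitrary ADMM starting point, or whether a comparable guarantee holds for the last iterate. Over-relaxation, nonsymmetric cones, and infeasible initial averages without augmentation are also outside the present analysis.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{boyd2011}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, pp.~1--122, 2011.

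\bibitem{wen2010}
Z.~Wen, D.~Goldfarb, and W.~Yin, ``Alternating direction augmented Lagrangian methods for semidefinite programming,'' \emph{Math. Program. Comput.}, vol.~2, pp.~203--230, 2010.

\bibitem{odonoghue2016}
B.~O'Donoghue, E.~Chu, N.~Parikh, and S.~Boyd, ``Conic optimization via operator splitting and homogeneous self-dual embedding,'' \emph{J. Optim. Theory Appl.}, vol.~169, pp.~1042--1068, 2016.

\bibitem{stellato2020}
B.~Stellato, G.~Banjac, P.~Goulart, A.~Bemporad, and S.~Boyd, ``OSQP: An operator splitting solver for quadratic programs,'' \emph{Math. Program. Comput.}, vol.~12, pp.~637--672, 2020.

\bibitem{garstka2021}
M.~Garstka, M.~Cannon, and P.~Goulart, ``COSMO: A conic operator splitting method for convex conic problems,'' \emph{J. Optim. Theory Appl.}, vol.~190, pp.~779--810, 2021.

\bibitem{he2012}
B.~He and X.~Yuan, ``On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method,'' \emph{SIAM J. Numer. Anal.}, vol.~50, pp.~700--709, 2012.

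\bibitem{giselsson2017}
P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~532--544, 2017.

\bibitem{kang2025}
S.~Kang, X.~Jiang, and H.~Yang, ``Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity,'' preprint, 2025.

\bibitem{kang2026}
S.~Kang and H.~Yang, ``Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming,'' arXiv:2602.20103, 2026.

\bibitem{nesterov1997}
Yu.~E. Nesterov and M.~J. Todd, ``Self-scaled barriers and interior-point methods for convex programming,'' \emph{Math. Oper. Res.}, vol.~22, pp.~1--42, 1997.

\bibitem{pereira2026}
G.~B. Pereira and P.~J. Goulart, ``A unified view of operator splitting and interior-point methods,'' arXiv:2611.31084, 2026.

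\bibitem{he2000}
B.~He, H.~Yang, and S.~Wang, ``Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities,'' \emph{J. Optim. Theory Appl.}, vol.~106, pp.~337--356, 2000.

\bibitem{lin2026}
J.~Lin, P.~J. Goulart, and L.~Furieri, ``Learning over-relaxation policies for ADMM with convergence guarantees,'' arXiv:2604.26932, 2026.

\bibitem{adil2021}
M.~Adil, S.~Tavakkol, and R.~Madani, ``Rapid convergence of first-order numerical algorithms via adaptive conditioning,'' arXiv:2103.00736, 2021.

\bibitem{verheijen2025}
P.~C.~N. Verheijen, D.~Goswami, and M.~Lazar, ``SuperADMM: Solving quadratic programs faster with dynamic weighting ADMM,'' preprint, 2025.

\bibitem{zhang2026}
W.~Zhang, W.~Gao, and M.~Udell, ``Operator splitting methods with online scaling,'' arXiv:2609.10732, 2026.

\bibitem{perconstraint2026}
``Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation,'' arXiv:2612.18827, 2026.

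\bibitem{lin2021}
T.~Lin, S.~Ma, Y.~Ye, and S.~Zhang, ``An ADMM-based interior-point method for large-scale linear programming,'' \emph{Optim. Methods Softw.}, vol.~36, pp.~389--424, 2021.

\bibitem{chubanov2015}
S.~Chubanov, ``A polynomial projection algorithm for linear feasibility problems,'' \emph{Math. Program.}, vol.~153, pp.~687--713, 2015.

\bibitem{pena2017}
J.~Pe\~na and N.~Soheili, ``Solving conic systems via projection and rescaling,'' \emph{Math. Program.}, vol.~166, pp.~87--111, 2017.

\bibitem{tanabe1988}
K.~Tanabe, ``Centered Newton method for mathematical programming,'' in \emph{System Modelling and Optimization}. Springer, 1988, pp.~197--206.

\bibitem{todd1990}
M.~J. Todd and Y.~Ye, ``A centered projective algorithm for linear programming,'' \emph{Math. Oper. Res.}, vol.~15, pp.~508--529, 1990.

\bibitem{faraut1994}
J.~Faraut and A.~Kor\'anyi, \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

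\bibitem{vandenberghe1996}
L.~Vandenberghe and S.~Boyd, ``Semidefinite programming,'' \emph{SIAM Rev.}, vol.~38, pp.~49--95, 1996.

\end{thebibliography}
\endgroup

\end{document}
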